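# Low-Degree Thresholds for Dense Planted Partitions with Arbitrarily Many Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden partitions in random graphs are usually found through eigenvalues, degrees, or common neighbors. Whether some other statistic does better has mostly been studied one model at a time.

We study this question for low-degree polynomials in McSherry's general model, with independently labelled nodes. Suppose that the density is bounded away from 0 and 1 and that every part has expected size at least $\log^2 n$. For every matrix of edge probabilities, we determine the low-degree threshold for *detecting* the partition, up to a factor $n^{o(1)}$. It is attained by degrees, codegrees and signed clique counts. Every clique size $r\ge4$ is needed, which disproves a conjecture of Bangachev and Bresler. When the model is transitive on its parts and its probabilities are bounded away from 0 and 1, we also determine, to the same precision, the threshold for *estimating* some function of the labels of two nodes. It is attained by the better of a spectral algorithm and codegree counting. Both results follow from sharp inequalities for signed subgraph densities, with no dependence on the number of parts.

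## 1 Introduction

Planted bisection, coloring and clique are instances of one problem: the nodes are secretly partitioned, and the probability of an edge depends only on the parts of its ends. McSherry [14] showed that one spectral algorithm solves this problem for a wide range of parameters. Two older methods sometimes succeed where spectral ones do not, namely comparing degrees [9] and counting common neighbors [7].

It is natural to ask whether these methods miss anything. The standard way to make this question tractable is to compare them with all polynomials of low degree in the adjacency matrix [8, 17]. Lower bounds of this kind are known for particular models, including a single dense subgraph [17], multisection [4, 6, 12], dense cycles [13], and sparse models with a fixed number of parts [18].

A general model may have polynomially many parts and an arbitrary signed pattern of densities. The relevant moments are then sums with heavy cancellation and no closed form. In this paper we bound all of them at once.

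### 1.1 The Model

Let $\pi$ be a positive probability vector on $\{1,\dots,k\}$ and $P$ a symmetric $k\times k$ matrix of probabilities. All of these may depend on $n$. Each of $n$ nodes receives an independent label $\psi(u)\sim\pi$. The graph $\widehat G$ contains each edge $uv$ independently with probability $P_{\psi(u)\psi(v)}$.

Given a reference density $p$, put
$$\sigma^2=p(1-p),\qquad \chi_{uv}=\frac{\widehat G_{uv}-p}{\sigma},\qquad W_{ij}=\frac{P_{ij}-p}{\sigma},$$
and $\chi_{uu}=0$. **We assume throughout that $|W_{ij}|\le B$ for a constant $B\ge1$.** We call the model

- **dense** if $p$ is bounded away from 0 and 1, in which case such a $B$ always exists;
- **populated** if $n\pi_i\ge\log^2 n$ for all $i$;
- **transitive** if $\pi$ is uniform, the permutations preserving $P$ act transitively on the parts, and $p$ is the average entry of $P$.

Three numbers measure the signal in degrees, codegrees and eigenvalues:
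$$d=\max_i\Big|\sum_j\pi_jW_{ij}\Big|,\qquad \kappa=\max_i\sum_j\pi_jW_{ij}^2,\qquad \lambda=\big\|(\sqrt{\pi_i}\,W_{ij}\sqrt{\pi_j})_{ij}\big\|.$$

For a graph $H$ with $v$ vertices, let
$$t(H)=t(H,W)=\mathbb E\prod_{ab\in E(H)}W_{x_ax_b},$$
where the $x_a\sim\pi$ are independent. We write $t_i(H)$ when the label of a root vertex is fixed to $i$. The *signed count* of $H$ is the sum of $\prod_e\chi_e$ over the copies of $H$ in $K_n$. For fixed $H$ without isolated vertices, its mean is of order $n^vt(H)$. In $\mathcal G(n,p)$ it has mean zero and standard deviation of order $n^{v/2}$.

### 1.2 Our Approach

A signed count carries signal when $|t(H)|^{1/v}\gg n^{-1/2}$. We therefore need a bound on $t(H)$ that gains a factor for every vertex.

Suppose that the vertices of $H$ are placed on a line. Let each vertex pick one edge to its left and one to its right, so that every edge is picked. Then $t(H)$ can be evaluated from left to right as a product of operators. An edge picked once costs $\sqrt\kappa$, and an edge picked twice costs $\lambda$. Each vertex makes two picks, so it contributes at most $\max(\lambda,\kappa)$.

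We show that such an arrangement exists once two kinds of obstruction are removed. Subgraphs with two edge-disjoint spanning trees can be contracted by Cauchy–Schwarz. Pieces hanging from a cut vertex can be integrated separately.

### 1.3 Results

Fix $\delta\in(0,1/2]$. A *target* is a non-constant function $\varphi(\psi(1),\psi(2))$, such as the indicator that nodes 1 and 2 lie in the same part. We write Corr for the correlation coefficient in the planted model. We begin with a special case.

**Corollary 1** *Let the parts be the elements of an abelian group of order at most $n/\log^2n$, with $\pi$ uniform. Let $P_{ij}=(1+h(i-j))/2$, where $h$ is even, has mean zero, and satisfies $|h|\le1/2$. Let $\rho$ be the larger of $\mathbb Eh^2$ and the largest modulus of a Fourier coefficient of $h$.*

*If $\rho\le n^{-1/2-\delta}$, every polynomial of degree $o((\log n/\log\log n)^2)$ has correlation $o(1)$ with every target. If $\rho\ge n^{-1/2+\delta}$, a polynomial time algorithm given $P$ has correlation $1-o(1)$ with some target.*

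This is the case $p=1/2$, $B=4/3$ of the following theorem.

**Theorem 2 (Estimation)** *Let the model be transitive.*

*(a) Suppose that $\sigma^2/(P_{ij}(1-P_{ij}))\le B$ for all $i,j$, and let $\beta$ be the average of these ratios. Suppose that*
$$\beta n\lambda^2\le1\qquad\text{and}\qquad\kappa\le n^{-1/2-\delta}.$$
*Let $D=o((\log n/\log\log n)^2)$. For large $n$, every polynomial $f(\widehat G)$ of degree at most $D$ and every target $\varphi$ satisfy $\mathrm{Corr}(f,\varphi)^2\le D/\sqrt n$. If also $|W_{ij}|\le n^{-\delta}$ for all $i,j$, this holds for $D\le n^{\delta/10}$.*

*(b) Suppose that the model is dense and populated, and that $\max(\lambda,\kappa)\ge n^{-1/2+\delta}$. Then some $f$, computable in polynomial time from $\widehat G$ and $P$, has correlation $1-o(1)$ with some target.*

In (a) we will see that $\beta=1+o(1)$ whenever $\sigma^2\ge n^{-1/2}$. In that range the lower bound covers $n\lambda^2\le1-\eta$ for every fixed $\eta>0$, which is the Kesten–Stigum constant.

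Detection needs no symmetry. Define
$$\theta_0=\max\big\{d,\ \kappa,\ t(K_{1,2})^{1/3},\ t(C_4)^{1/4}\big\},\qquad \theta=\max\Big\{\theta_0,\ \sup_{r\ge2}|t(K_r)|^{1/r}\Big\}.$$
Let $\mathrm{Adv}_D$ be the largest planted mean of a polynomial of degree at most $D$ whose second moment in $\mathcal G(n,p)$ is 1. If $\mathrm{Adv}_D=1+o(1)$, planting moves the mean of every such polynomial by $o(1)$ standard deviations.

**Theorem 3 (Detection)** *Let $\theta$ be computed from the matrix $W/B$.*

*(a) For all $D$, we have $\mathrm{Adv}_D^2\le\exp(n\theta^2e^{2B\sqrt D})$. In particular, if $\theta\le n^{-1/2-\delta}$ and $D=o(\log^2n)$, then $\mathrm{Adv}_D=1+o(1)$.*

*(b) If the model is dense and populated and $\theta\ge n^{-1/2+\delta}$, then a polynomial time test, depending only on $p$ and $\delta$, distinguishes it from $\mathcal G(n,p)$ with error $o(1)$.*

The inequalities behind these theorems lose no constant factors.

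**Theorem 4** *Let $W$ be any symmetric matrix with $|W_{ij}|\le1$, and let $H$ be a connected simple graph with $v$ vertices.*

*(a) If $H$ has no bridge, then $|t_i(H)|\le\max(\lambda,\kappa)^{v-1}$ for every root and every $i$.*

*(b) If $H$ is not complete, then $|t(H)|\le\theta_0^{\,v}$.*

*Hence the supremum of $|t(H)|^{1/v(H)}$ over all simple graphs without isolated vertices equals $\theta$. The same supremum is obtained from the graphs $K_r$, $K_{1,m}$ and $K_{2,m}$ alone.*

The exception for complete graphs is real.

**Theorem 5** *For each $r\ge4$ there is a populated model that the signed count of $K_r$ distinguishes from $\mathcal G(n,1/2)$ with error $o(1)$, while $n^{v(H)/2}t(H)\to0$ for every other fixed connected graph $H$ with an edge.*

### 1.4 Related Work

The closest work on detection is by Bangachev and Bresler [3], following Yu, Zadik and Zhang [20]. They posed the problem of approximately maximizing $|t(H)|^{1/v(H)}$. They solved it for two parts, for parts of linear size, and for diagonal or nonnegative $W$, with degree up to $o(\log n/\log\log n)$. They conjectured that stars, triangles and 4-cycles detect every block model that a constant-degree polynomial detects. Theorem 5 refutes this, and Theorem 4 supplies a family that attains the supremum.

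For estimation, the Kesten–Stigum lower bound was proved by Sohn and Wein [18] for a fixed number of parts. Chin, Mossel, Sohn and Wein [6] proved it for multisection with $k\ll\sqrt n$. These results are sharp also at bounded average degree, where ours loses the factor $\beta$. The novelty of Theorem 2 is that it allows any transitive pattern and any number of parts. Its proof uses the cumulants of Schramm and Wein [17] in the dual form of [18].

Bounds on graph sums by operator norms are due to Bai and Silverstein [1] and Mingo and Speicher [15]. Our left-to-right evaluation follows [15]. For $k$ equal parts and a bridgeless graph of cycle rank $g$, their bound is $\lambda^{v-1}(k\lambda)^g$, which deteriorates as $k$ grows.

Removing two non-adjacent vertices before applying Cauchy–Schwarz is a device of Lovász [11]. Orderings like ours were studied for unions of two spanning trees in [2]. One step of our construction is the rubber band argument of [5, 10].

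### 1.5 Outline

Section 2 sets up graph sums and contraction. Section 3 proves the inequalities, and Section 4 applies them to planted partitions. Section 5 discusses what remains open.

## 2 Graph Sums

In Sections 2 and 3, graphs may have parallel edges but no loops. We write $e(Y)$ for the number of edges inside a vertex set $Y$, and $Y+c$ for $Y\cup\{c\}$. A connected graph with $v$ vertices and $e$ edges has *cycle rank* $g=e-v+1$.

### 2.1 Bounded Systems

A *system* on $H$ gives each vertex $u$ a finite set $\Omega_u$, a finite measure $\mu_u$ on it, and a function $a_u$ with $|a_u|\le1$. It gives each edge $e=uw$ a real kernel $W_e$ on $\Omega_u\times\Omega_w$. Its integrand is
$$\Phi(x)=\prod_ua_u(x_u)\prod_{e=uw}W_e(x_u,x_w).$$
For $\lambda,\kappa>0$, the system is *$(\lambda,\kappa)$-bounded* if every edge, in both directions, satisfies
$$|W_e|\le1,\qquad \max_x\int W_e(x,y)^2\,d\mu_w(y)\le\kappa,\qquad \|W_e\|_{L^2(\mu_u)\to L^2(\mu_w)}\le\lambda .$$
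Norms of functions are $L^2$ norms for the product measure.

### 2.2 Thick Sets

A vertex set is *thick* if it induces a graph with two edge-disjoint spanning trees. Singletons are thick. A graph is *sparse* if $e(Y)\le2|Y|-3$ whenever $|Y|\ge2$. Sparse graphs are simple.

**Fact 6** *The vertices of any graph can be partitioned into thick sets whose contraction leaves a sparse graph.*

**Proof:** Start with singletons. If the contracted graph is not sparse, take a minimal $Y$ with $|Y|\ge2$ and $e(Y)\ge2|Y|-2$, and keep exactly $2|Y|-2$ of its edges. By a theorem of Nash-Williams [16], a graph in which every nonempty set $Y'$ spans at most $2|Y'|-2$ edges is a union of two forests. Here both forests must be spanning trees of $Y$. So the union of the classes in $Y$ is thick. Merge them and repeat. $\square$

**Lemma 7** *In a $(\lambda,\kappa)$-bounded system, let $Q$ be thick and $\emptyset\ne A\subseteq Q$. For every $x_A$,*
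$$\int\prod_{e\subseteq Q}|W_e|\;d\mu_{Q\setminus A}\le\kappa^{|Q\setminus A|}.$$

**Proof:** Each of the two trees contains a spanning forest with exactly one vertex of $A$ in each component. Discard all other edges, using $|W_e|\le1$, and separate the two forests by Cauchy–Schwarz. For either forest, integrating $\prod W_e^2$ from the leaves toward $A$ gives at most $\kappa^{|Q\setminus A|}$. $\square$

To *contract* a thick set $Q$, replace it by one vertex with state $x_Q$ and measure
$$\mu_Q=\kappa^{1-|Q|}\prod_{e\subseteq Q}|W_e|\prod_{u\in Q}\mu_u .$$
The signs of the internal edges and the old vertex functions form $a_Q$. The old integral is $\kappa^{|Q|-1}$ times the new one.

By Lemma 7, the marginal of $\mu_Q$ on $x_u$ is at most $\mu_u$. So the pullback $L^2(\mu_u)\to L^2(\mu_Q)$ has norm at most 1, and the new system is again $(\lambda,\kappa)$-bounded. When $\kappa=1$, the marginal on any nonempty $A\subseteq Q$ is at most $\prod_{u\in A}\mu_u$. In that case contraction does not increase the norm of a function of several variables either.

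## 3 Bounding Graph Sums

We prove two bounds, and then deduce Theorem 4.

**Theorem 8** *Let $H$ be connected and bridgeless, with $v$ vertices, cycle rank $g$ and root $r$. There is an integer $b$ with $0\le b\le\min(g,v-1)$ such that, for every $(\lambda,\kappa)$-bounded system and every $x_r$,*
$$\Big|\int\Phi\;d\mu_{V\setminus\{r\}}\Big|\le\lambda^{v-1-b}\kappa^{b}.$$
*If no two vertices are joined by more than two edges, then $b\ge\sqrt g$.*

**Theorem 9** *Let $S,T\subseteq V(H)$. Suppose that every component of $H$ meets both $S$ and $T$, and that both sides of every bridge meet $S\cup T$. Then, for every $(1,1)$-bounded system and all functions $F$ and $F'$,*
$$\Big|\int F(x_S)\,F'(x_T)\,\Phi\;d\mu_V\Big|\le\|F\|\,\|F'\|.$$

### 3.1 Sweeps

An *$(S,T)$-sweep* of $H$ is a linear order on $V$ together with a choice of edges. Each vertex outside $S$ picks a *back edge* to an earlier vertex. Each vertex outside $T$ picks a *forward edge* to a later vertex. Every edge must be picked at least once.

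**Lemma 10** *Suppose that an $(S,T)$-sweep picks $m_1$ edges once and $m_2$ edges twice. Then every $(\lambda,\kappa)$-bounded system satisfies*
$$\Big|\int F(x_S)F'(x_T)\,\Phi\,d\mu_V\Big|\le\kappa^{m_1/2}\lambda^{m_2}\|F\|\,\|F'\|.$$

**Proof:** Regard each edge as a wire from its earlier end to its later end. The wire carries the space $L^2(\mu_u)$, where $u$ is the end that picked it, or the earlier end if both did. Add an input wire at each $u\in S$ and an output wire at each $u\in T$, each carrying $L^2(\mu_u)$.

Every vertex now has one *main* incoming wire, its back edge or input wire. It also has one main outgoing wire, its forward edge or output wire. Define an operator at $u$, from the tensor product of its incoming spaces to that of its outgoing spaces, in three steps.

1. If the back edge $e$ of $u$ was picked twice, apply $W_e$ to that wire. In all cases the main incoming wire now carries a variable $x\in\Omega_u$.
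2. For each $x$, integrate every other incoming wire $e$ against $W_e(\cdot,x)$.
3. For each $x$, place $W_e(x,\cdot)$ on every outgoing wire $e$ except the main one. Multiply by $a_u(x)$ and pass $x$ to the main outgoing wire.

Step 1, when it acts, has norm at most $\lambda$. Steps 2 and 3 act separately for each $x$, and cost at most $\sqrt\kappa$ per wire treated. An edge picked once is treated only at the end that did not pick it.

Apply these operators to $F$ in order, each tensored with the identity on the other wires, and take the inner product with $F'$. Every kernel appears once, and every variable is integrated once, at the end of its main outgoing wire. The result is the integral in the statement. $\square$

Sweeps will come from the following lemma, whose proof is in Section 3.3.

**Lemma 11** *Let $\Gamma$ be a graph on $R\sqcup X$ with no edges inside $R$. Suppose that every nonempty $Y\subseteq X$ satisfies:*

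*(i) $e(Y\cup R)\le2|Y|$;*

*(ii) $e(Y+c)\le2|Y|-1$ for every vertex $c\notin Y$;*

*(iii) $Y$ has at least two neighbors outside $Y$.*

*Then any linear order on $R$ extends to $R\cup X$ so that each vertex of $X$ can pick one edge to an earlier vertex and one to a later vertex, with every edge picked.*

We call the vertices of $R$ *terminals*.

### 3.2 Proofs of the Two Bounds

**Proof of Theorem 8:** First let $H$ be sparse and 2-connected. Split $r$ into terminals, one for each of its edges. Conditions (i) and (ii) follow from sparsity, and (iii) from 2-connectivity.

Apply Lemma 11. Let $S$ be the set of vertices whose back edge goes to a terminal, and $T$ the set whose forward edge does. Let $F$ and $F'$ be the products of the corresponding kernels $W_e(x_r,\cdot)$. Each such kernel has norm at most $\sqrt\kappa$.

There are $2(v-1)$ picks and $v-1+g$ edges. So $v-1-g$ edges are picked twice and $2g$ are picked once. Lemma 10 gives the bound $\lambda^{v-1-g}\kappa^g$.

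The same bound holds for any sparse, connected, bridgeless $H$. Integrate its blocks one at a time, starting farthest from the root. Each leaves a bounded function of its cut vertex, which we normalize and absorb into the vertex function there. Both $v-1$ and $g$ add over blocks.

In general, apply Fact 6. Let the thick sets have sizes $j_1+1,j_2+1,\dots$, and let the contracted graph have cycle rank $\bar g$. Hold the variables in the root's thick set fixed, contract the other thick sets, and apply the sparse case. Then integrate over the root's thick set by Lemma 7. This proves the bound with $b=\bar g+\sum_lj_l$.

Now $g$ is $\bar g$ plus the cycle ranks of the thick sets. A thick set of size $j+1$ has cycle rank at least $j$, so $b\le g$. If multiplicities are at most two, its cycle rank is at most $j^2$, so $g\le b^2$. $\square$

**Proof of Theorem 9:** Contracting thick sets preserves the hypotheses and does not increase $\|F\|$ or $\|F'\|$. So we may assume that $H$ is sparse.

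Suppose that a nonempty set $Y$, disjoint from $S\cup T$, has only one outside neighbor $c$. Then $H[Y+c]$ is connected and bridgeless. By Theorem 8, integrating out $Y$ leaves a function of $x_c$ bounded by 1, and the hypotheses persist. So we may assume that there is no such $Y$.

Form $\Gamma$ by adding terminals $s<t$, with $s$ joined to $S$ and $t$ joined to $T$. It satisfies (iii). The terminal edges alone satisfy (i) and (ii). Let $\Gamma_0$ be a maximal spanning subgraph that contains them and satisfies (i) and (ii).

Since $H$ is sparse, (ii) can fail only when $c$ is a terminal. So each omitted edge has both ends in a set $Y$ that is *tight* in $\Gamma_0$, in one of three ways:
$$e(Y+s+t)=2|Y|,\qquad e(Y+s)=2|Y|-1,\qquad e(Y+t)=2|Y|-1.\tag{1}$$

We claim that $\Gamma_0$ still satisfies (iii). Suppose that a nonempty $Y'$ has no outside neighbor in $\Gamma_0$, except possibly $c$. Then some omitted edge leaves $Y'$. Its tight set $Y$ splits into nonempty sets $Y_1=Y\cap Y'$ and $Y_2=Y\setminus Y'$.

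The edges counted in (1) that meet $Y_1$ lie in $Y_1+c$, so there are at most $2|Y_1|-1$ of them. The others number at most $2|Y_2|$ in the first case of (1), and at most $2|Y_2|-1$ in the other two. This contradicts (1), and proves the claim.

Apply Lemma 11 to $\Gamma_0$. Then $s$ is first and $t$ is last. The vertices of $S$ pick their edges to $s$, and those of $T$ pick their edges to $t$. It remains to handle the omitted edges.

For a tight set of the first kind, the $2|Y|$ picks of $Y$ must cover $2|Y|$ edges. For one of the second kind, the forward pick of the last vertex of $Y$ leaves $Y+s$, and the other $2|Y|-1$ picks must cover $2|Y|-1$ edges. In both cases, the back edge of each vertex of $Y\setminus S$ stays in $Y$ and is picked only once. The symmetric statement holds for forward edges in tight sets of the third kind.

Let $S^+$ be the union of $S$ and all tight sets of the first two kinds. Multiply $F$ by the kernels of the back edges of $S^+\setminus S$ and of the omitted edges inside $S^+$. The resulting function of $x_{S^+}$ has norm at most $\|F\|$. To see this, bound the omitted kernels by 1 and integrate the square, taking the variables of $S^+\setminus S$ from last to first.

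Enlarge $T$ to $T^+$ symmetrically, absorbing the remaining omitted edges into $F'$. The absorbed back and forward edges were picked only once. So the remaining picks form an $(S^+,T^+)$-sweep of the remaining edges, and Lemma 10 finishes the proof. $\square$

### 3.3 Constructing the Order

**Proof of Lemma 11:** We begin with a step that will be used twice.

*Insertion step.* Let $Y\subseteq X$, and let $R'$ be a nonempty ordered set of vertices disjoint from $Y$. Suppose that each $y\in Y$ is assigned two of its edges in $\Gamma[Y\cup R']$, and that no edge is assigned twice. We claim that $Y$ can be inserted into the order so that each $y$ lies between the other ends of its two edges.

Direct each assigned edge away from its owner. By (ii), every nonempty subset of $Y$ has at least two out-neighbors outside itself. Consider the random walk that moves from $y$ to its two out-neighbors with probabilities $z_y$ and $1-z_y$, where $z\in(0,1)^Y$. It reaches $R'$ almost surely. Let $h(u)$ be the expected rank of the first vertex of $R'$ reached from $u$. This is a rational function of $z$.

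Let $u$ and $u'$ be the out-neighbors of some $y$. No single vertex $c$ meets all directed paths from $\{u,u'\}$ to $R'$. Otherwise the vertices reachable while avoiding $c$ would form a nonempty subset of $Y$ with at most one outside out-neighbor.

By Menger's theorem there are disjoint directed paths from $u$ and $u'$ to $R'$. Letting the walk follow these paths with probability tending to 1 shows that $h(u)-h(u')$ is not identically zero. So for generic $z$, every $h(y)$ lies strictly between the values at its two out-neighbors. Order by $h$, breaking ties arbitrarily. This proves the claim.

We now induct on $|X|$, deleting edges between terminals whenever $R$ is enlarged. The case $X=\emptyset$ is trivial.

*Case 1: some nonempty $Y$ has $e(Y\cup R)=2|Y|$.* By (i) and Hall's theorem, these edges can be assigned to their ends in $Y$, two to each vertex. Insert $Y$, and then make its vertices terminals. Conditions (ii) and (iii) are inherited. Condition (i) for a set $Y'$ follows from the old condition for $Y\cup Y'$. Apply induction.

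*Case 2: every nonempty $Y$ has $e(Y\cup R)\le2|Y|-1$.* By (iii), some terminal $r$ has a neighbor in $X$. Choose a maximal nonempty $J\subseteq X$ with $e(J+r)=2|J|-1$. Such sets exist, since a single neighbor of $r$ is one.

By the case assumption, $J$ has no edge to another terminal. For nonempty $Y\subseteq X\setminus J$,
$$e(Y\cup J\cup R)-e(J+r)\le2|Y|,\qquad e(Y\cup J+r)-e(J+r)\le2|Y|-1.\tag{2}$$
The first inequality is the case assumption. The second follows from (ii) and the maximality of $J$.

Let $Z$ be the union of those components of $\Gamma[X\setminus J]$ that have no neighbor in $R\setminus\{r\}$. Delete $Z$ and contract $J$ into $r$. The resulting graph satisfies (i) and (ii), by (2). A set violating (iii) would have had all its outside neighbors in $J+r$, and so would lie in $Z$. Order this graph by induction.

Next we restore $J$. By (iii) for $J\cup Z$, some $y\in J$ has a neighbor $w\notin J\cup Z+r$. By (ii) and Hall's theorem, the $2|J|-1$ edges of $J+r$ can be assigned to their ends, one to $y$ and two to every other vertex of $J$.

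Place $y$ immediately beside $r$, on the side of $w$. Insert $J\setminus\{y\}$ between $r$ and $y$ by the insertion step. The vertex $y$ picks its assigned edge and the edge $yw$, which point in opposite directions. The earlier picks remain valid because $J+r$ is an interval.

Finally we restore $Z$, treating all other vertices as terminals. Its outside neighbors lie in $J+r$, so (i) holds by (2). Conditions (ii) and (iii) are inherited, and induction applies. $\square$

### 3.4 The Extremal Graphs

**Proof of Theorem 4:** We may assume that $W\ne0$. Part (a) is Theorem 8 with $\mu_u=\pi$.

For (b), give every vertex the measure $\mu=\pi/\theta_0$. Since $\lambda^4\le t(C_4)$, the system is $(1,1)$-bounded. We must show that its integral is at most 1 in absolute value.

For a vertex $a$ of degree $m$, let
$$F_a(x_{N(a)})=\int\prod_{u\in N(a)}W_{xx_u}\,d\mu(x).$$
If $m=1$, then $\|F_a\|^2=t(K_{1,2})/\theta_0^3\le1$. If $m\ge2$, write $W_x$ for a row of $W$. Since $|\langle W_x,W_{x'}\rangle|\le1$,
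$$\|F_a\|^2=\iint\langle W_x,W_{x'}\rangle^m\,d\mu\,d\mu\le t(C_4)/\theta_0^4\le1 .$$
The norm also stays at most 1 if one variable of $F_a$ is held fixed. For $m=1$ this says that $d\le\theta_0$. For $m\ge2$ it is Theorem 8 for $K_{2,m}$.

If $H$ is 2-connected, choose non-adjacent vertices $a$ and $a'$. Apply Theorem 9 to $H-a-a'$, with $F=F_a$ and $F'=F_{a'}$. Its hypotheses follow from 2-connectivity.

Otherwise $H$ has $l\ge2$ end blocks. Choose a non-cut vertex from each, say $a_1,\dots,a_l$. These are pairwise non-adjacent, and deleting them leaves a connected graph. Put $F=F_{a_1}\cdots F_{a_{l-1}}$ and $F'=F_{a_l}$. Each factor of $F$ shares at most one variable with the preceding ones, so $\|F\|\le1$.

Consider a side of a bridge of the remaining graph. If it contained no neighbor of any $a_j$, it would be a side of a bridge of $H$. It would then contain some $a_j$, which is impossible. So Theorem 9 applies, and (b) follows.

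Since $t$ is multiplicative over components, $|t(H)|\le\theta^{v(H)}$ for every $H$ without isolated vertices. Conversely, for even $m$ we have $t(K_{1,m})\ge\pi_{\min}d^m$ and $t(K_{2,m})\ge\pi_{\min}^2\kappa^m$. Letting $m\to\infty$ proves the final assertions. $\square$

## 4 Planted Partitions

### 4.1 Detection

In this subsection $t$, $d$, $\kappa$ and $\theta$ refer to $W/B$. We write $\chi_H=\prod_{e\in H}\chi_e$ for a set $H$ of edges of $K_n$.

**Proof of Theorem 3(a):** The $\chi_H$ are orthonormal in $\mathcal G(n,p)$. So $\mathrm{Adv}_D^2$ is the sum of $B^{2e(H)}t(H)^2$ over edge sets of size at most $D$. For $m\le D$ we have $m!\le D^m$, and therefore
$$\sum_{m\le D}\binom{\binom v2}{m}B^{2m}\le\sum_{m}\frac{(v^2B^2D)^m}{(m!)^2}\le e^{2vB\sqrt D}.$$
Grouping edge sets by their number of vertices and applying Theorem 4 gives
$$\mathrm{Adv}_D^2\le\sum_v\frac{n^v}{v!}\,\theta^{2v}e^{2vB\sqrt D}=\exp\big(n\theta^2e^{2B\sqrt D}\big).\qquad\square$$

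For part (b) we use an observation from [3]: a maximizing graph controls its own variance.

**Lemma 12** *Let the model be dense. Fix a connected graph $H$ on $v\ge2$ vertices, and put $\vartheta=|t(H)|^{1/v}$. Suppose that $n\vartheta^2\to\infty$, and that $|t(H')|\le\vartheta^{v(H')}$ for all $H'$ with at most $2v$ vertices, none isolated. Then the signed count of $H$ has absolute mean $\Theta((n\vartheta)^v)$ and standard deviation $o((n\vartheta)^v)$.*

**Proof:** The mean is immediate, and vertex-disjoint copies are independent. Consider two copies sharing $j\ge1$ vertices. Since $\chi_e^2=1+(1-2p)\chi_e/\sigma$, their product is a bounded combination of terms $\chi_{H'}$ with $v(H')\ge2v-2j$. As $\vartheta\le1$, these pairs contribute
$$O(n^{2v-j}\vartheta^{2v-2j})=O\big((n\vartheta)^{2v}(n\vartheta^2)^{-j}\big)$$
to the variance. $\square$

**Detect**$(\widehat G,p,\delta)$

1. Report "planted" if $|\sum_w\chi_{uw}|$ or $|\sum_w\chi_{uw}\chi_{u'w}|$ exceeds $\sqrt n\log n$ for some $u\ne u'$.
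2. Let $H$ range over $K_{1,2}$, $C_4$, and the $K_r$ with $2\le r\le2/\delta$. Report "planted" if some signed count exceeds $n^{v(H)/2}\log n$ in absolute value.
3. Otherwise report "random".

**Proof of Theorem 3(b):** In $\mathcal G(n,p)$, the inequalities of Hoeffding and Chebyshev show that **Detect** errs with probability $o(1)$.

In the planted model, condition on $\psi(u)$ and $\psi(u')$. Each sum in step 1 then has independent bounded terms. With probability $1-o(1)$, all these sums are within $\sqrt n\log n$ of their conditional means, and every part has at least two nodes. So step 1 succeeds if $d$ or $\kappa$ is at least $n^{-1/2+\delta/2}$.

Suppose that both are smaller. For $r>2/\delta\ge4$ the clique $K_r$ is thick, so Lemma 7 gives
$$|t(K_r)|^{1/r}\le\kappa^{1-1/r}\le n^{-1/2+3\delta/4}.$$
Thus $\theta$ is attained by a graph in step 2. By Theorem 4 and Lemma 12, its count is of order $(n\theta)^v\ge n^{v/2+\delta}$ with probability $1-o(1)$. $\square$

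### 4.2 A Lower Bound for Estimation

We return to the matrix $W$. In a transitive model its rows sum to zero.

Concavity of $x(1-x)$ and Jensen's inequality give $\beta\ge1$. Also $|P_{ij}(1-P_{ij})-\sigma^2|\le\sigma|W_{ij}|$, so $\beta\le1+B\sqrt\kappa/\sigma$. This justifies the remark after Theorem 2.

**Proof of Theorem 2(a):** Normalize $\varphi$ to have mean 0 and variance 1. Averaging $\varphi$ over the symmetries of $P$ does not change $\mathbb E[f\varphi]$. So we may assume that $\varphi$ is invariant and $\mathbb E\varphi^2\le1$.

*Reduction to cumulants.* For $e=uw$, put $X_e=W_{\psi(u)\psi(w)}$, $P_e=P_{\psi(u)\psi(w)}$, and
$$\xi_e=\frac{\sigma(\widehat G_e-P_e)}{P_e(1-P_e)}.$$
Given $\psi$, the $\xi_e$ are independent, $\mathbb E\xi_e=0$, and $\mathbb E\xi_e\chi_e=1$.

Let $c_H$ be the joint cumulant of $\varphi$ and $(X_e)_{e\in H}$, and put $\Xi=\sum_{|H|\le D}c_H\prod_{e\in H}\xi_e$. For $|H'|\le D$, the moment–cumulant recursion gives
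$$\mathbb E[\Xi\chi_{H'}]=\sum_{H\subseteq H'}c_H\,\mathbb E\prod_{e\in H'\setminus H}X_e=\mathbb E[\varphi\chi_{H'}].$$
Hence $\mathbb E[f\varphi]=\mathbb E[f\Xi]$ for all $f$ of degree at most $D$. Applying Cauchy–Schwarz to the centered $f$,
$$\mathrm{Corr}(f,\varphi)^2\le\mathbb E\,\Xi^2=\sum_{|H|\le D}c_H^2\;\mathbb E\prod_{e\in H}\frac{\sigma^2}{P_e(1-P_e)}.\tag{3}$$

*Which graphs contribute.* Represent $\varphi$ by an extra edge $e_0$ joining nodes 1 and 2. Suppose that the edges of $H+e_0$ split into two nonempty sets sharing at most one vertex. Given the label of that vertex, the two families of variables are independent. By transitivity, their laws do not depend on the label. So they are independent, and $c_H=0$.

Also $c_\emptyset=0$. We may thus assume that $H+e_0$ is 2-connected, counting a double edge as such. Let it have $v\le D+1$ vertices and cycle rank $g$, where $1\le g\le D$.

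*Bounding one cumulant.* Put $\Lambda=(\beta n)^{-1/2}$ and $\zeta=\sqrt\beta\,n^{-\delta}$. For large $n$ we have $\lambda\le\Lambda\le\zeta\le1$ and $\kappa\le\zeta\Lambda$. Let $C$ be connected and bridgeless, with multiplicities at most two. Theorem 8, applied to $W/B$, gives
$$|t(C)|\le\Lambda^{v(C)-1}\zeta^{b}B^{g(C)-b}\le B^{g(C)}\Lambda^{v(C)-1}\zeta^{\sqrt{g(C)}}.\tag{4}$$

The cumulant $c_H$ is a sum over partitions of the edges of $H+e_0$. A partition with $m$ classes contributes $\pm(m-1)!$ times the product of the moments of its classes.

A class with a bridge has moment zero. Indeed, by transitivity the two sides of the bridge integrate to constants, and both $W$ and $\varphi$ have mean zero. So in a nonzero term, the two edges at a vertex of degree two belong to the same class. Suppressing such vertices leaves at most $3g$ edges. The coefficients of the nonzero terms therefore total at most $(3g)^{3g}$ in absolute value.

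Fix a nonzero term. Let $C_0\ni e_0,C_1,\dots$ be the components of its classes, where $C_j$ has $v_j$ vertices and cycle rank $g_j$. Counting edges, and using subadditivity of graphic rank,
$$h:=\sum_j(v_j-1)-(v-1)=g-\sum_jg_j\ge0.$$

For $j\ge1$ we use (4). For $C_0$, Cauchy–Schwarz bounds the moment by $t(C')^{1/2}$, where $C'$ consists of two copies of $C_0-e_0$ glued at nodes 1 and 2. The graph $C'$ is connected and bridgeless, with multiplicities at most two. It has $2v_0-2$ vertices and cycle rank $2g_0-1$. So the moment of $C_0$ is at most $B^{g_0}\Lambda^{v_0-3/2}\zeta^{\sqrt{g_0}/2}$.

Since $\Lambda\le\zeta$ and $h+\sum_j\sqrt{g_j}\ge\sqrt g$, we obtain
$$|c_H|\le(3D)^{3g}B^g\Lambda^{v-3/2}\zeta^{\sqrt g/2}.$$

*Summing.* The graph $H+e_0$ is built from $e_0$ by adding $g$ ears. Each ear is specified by its two ends, its length and its new vertices. So there are at most $n^{v-2}(3D)^{3g}$ choices of $H$.

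The expectation in (3) is at most $\beta^{v-1}B^{g-1}$. To see this, integrate along a spanning tree of $H$, using transitivity, and bound each remaining factor by $B$.

Finally, $n^{v-2}\beta^{v-1}\Lambda^{2v-3}=\sqrt{\beta/n}$ and $\sqrt g\ge g/\sqrt D$. Hence
$$\mathbb E\,\Xi^2\le\frac{D}{\sqrt n}\sum_{g\ge1}\Big(B^3(3D)^9\zeta^{1/\sqrt D}\Big)^g.$$
When $D=o((\log n/\log\log n)^2)$, the ratio of this series is eventually at most $1/2$. This proves the first claim.

If $|W_{ij}|\le n^{-\delta}$, apply Theorem 8 to $n^\delta W$ instead. Then (4) improves to $|t(C)|\le\Lambda^{v(C)-1}\zeta^{g(C)}$. The same calculation has ratio at most $B^3(3D)^9\zeta$, which tends to zero for $D\le n^{\delta/10}$. $\square$

### 4.3 Two Estimators

**Proof of Theorem 2(b):** It suffices to find $f$ and $\varphi$ with $\mathbb E(f-\varphi)^2=o(\operatorname{Var}\varphi)$. Our choices will be polynomially bounded, with $\operatorname{Var}\varphi\ge1$. So events of probability $n^{-\omega(1)}$ may be ignored.

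*Suppose that $\kappa\ge n^{-1/2+\delta}$.* Let $m=\frac1k\sum_jW_{\psi(1)j}W_{\psi(2)j}$. Then $|m|\le\kappa$ and $\mathbb Em=0$, and $m=\kappa$ when $\psi(1)=\psi(2)$.

Let $\widehat m$ be the average of $\chi_{1w}\chi_{2w}$ over $w\ge3$, truncated to $[-\kappa,\kappa]$. By Hoeffding's inequality we may assume that $|\widehat m-m|\le\log n/\sqrt n$. Take $\varphi=n^{2m/\kappa}$ and $f=n^{2\widehat m/\kappa}$, so that $f=(1+o(1))\varphi$.

We have $\mathbb E\varphi^2\ge n^4/k\ge n^3$. By Markov's inequality applied to $m+\kappa$, we have $\varphi\le n$ with probability at least $1/3$. Hence $\operatorname{Var}\varphi\ge(1/3-o(1))\mathbb E\varphi^2$, as required.

*Suppose that $\lambda\ge n^{-1/2+\delta}$.* Let $\ell=\lceil1/\delta\rceil$, and take
$$f=(\chi^\ell)_{12},\qquad \varphi(i,j)=(n/k)^{\ell-1}(W^\ell)_{ij}.$$
Then $\mathbb E\varphi=0$ and $\mathbb E\varphi^2\ge n^{2\ell-2}\lambda^{2\ell}\ge1$.

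Let $\Psi$ be the $n\times k$ membership matrix and $A=\Psi W\Psi^T$. By Chernoff's bound, $\Psi^T\Psi=(n/k)(I+\Delta)$ with $\|\Delta\|=o(1)$. A symmetric matrix with independent, bounded, centered entries has norm $O(\sqrt n)$ with probability $1-e^{-\Omega(n)}$ [19, §4.4]. So $\|\chi-A\|=O(\sqrt n)$, while $\|A\|=(1+o(1))n\lambda$. In the Schatten $2\ell$-norm,
$$\|\chi-A\|_{2\ell}=O(n^{1/2+\delta/2})=o(\|A\|_{2\ell}).$$
Hölder's inequality for Schatten norms gives
$$\|\chi^\ell-A^\ell\|_F=o(\|A^\ell\|_F),\qquad \big\|W((I+\Delta)W)^{\ell-1}-W^\ell\big\|_F=o(\|W^\ell\|_F).$$
Together these show that $\|\chi^\ell-\Psi\varphi\Psi^T\|_F^2=o(n^2\,\mathbb E\varphi^2)$. The off-diagonal entries are identically distributed, so $\mathbb E(f-\varphi)^2=o(\mathbb E\varphi^2)$. $\square$

### 4.4 Cliques Are Necessary

**Proof of Theorem 5:** Let $q\equiv1\pmod4$ be a large prime. On $\mathbb F_q$, with the uniform measure, define
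$$C(x,y)=\cos\big(2\pi(x^2+y^2+2(r-1)xy)/q\big).$$
The corresponding complex kernel is a Fourier matrix up to diagonal phases, so $C$ has operator norm at most $q^{-1/2}$. Its row averages are real parts of Gauss sums, and are at most $q^{-1/2}$ in absolute value.

Expanding the cosines writes $t(K_s,C)$ as an average, over signs $\epsilon_{ij}=\epsilon_{ji}$, of $\mathbb E_x\exp(2\pi\mathrm i\,x^TAx/q)$. Here
$$A_{ij}=(r-1)\epsilon_{ij}\quad(i\ne j),\qquad A_{ii}=\sum_{j\ne i}\epsilon_{ij}.$$
Such a Gauss sum has modulus $q^{-\operatorname{rank}(A)/2}$. The rank is always at least 1.

For $s\le r$, the principal minors $A_{ii}A_{jj}-(r-1)^2$ all vanish only if $s=r$ and all signs agree. The two exceptional forms are $\pm(r-1)(\sum_ix_i)^2$. They have the same real Gauss sum, because $q\equiv1\pmod4$.

For $s=3$, the determinant is $\pm2r(r-3)^2$ or $\pm2r(r-1)^2$, so the rank is 3. Thus
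$$|t(K_s,C)|=\begin{cases}O(q^{-3/2})&s=3,\\ O(q^{-1})&4\le s<r,\\ \Theta(q^{-1/2})&s=r,\\ O(q^{-1/2})&s>r.\end{cases}\tag{5}$$

Let $C_0$ be obtained by centering the rows and columns of $C$. Its operator norm is at most $q^{-1/2}$, so $t(C_4,C_0)\le1/q$. The difference $C_0-C$ has rank at most 2 and entries $O(q^{-1/2})$. Taking traces shows that centering changes $t(K_3)$ by $O(q^{-3/2})$.

For fixed $s\ge4$, centering changes $t(K_s)$ by $O(1/q)$. To see this, replace the edges one at a time. In each difference, use the entry bound on the replaced edge and the operator norm on another edge. So (5) holds for $C_0$ too.

Now put $M=n^{1/(8r-14)}$ and $N=\lceil M^{4r-5}\rceil$, and choose $q=\Theta(M^{4r-12})$. Take $Nq$ equally likely parts. Let $W$ be block diagonal with $N$ blocks $C_0/2$, and let $P=(1+W)/2$. Each part has expected size $\Theta(M^3)$, so the model is populated. For a fixed connected $H$ with $v$ vertices,
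$$n^{v/2}|t(H,W)|=\Theta\big(M^{4r-5-2v}\,|t(H,C_0)|\big).$$
This is $\Theta(M)$ for $K_r$. It is $O(1/M)$ for $C_4$ and for every other fixed clique with at least three vertices.

The rows of $W$ sum to zero, so $d=t(K_2)=t(K_{1,2})=0$. Also $\sqrt n\,\kappa\le\sqrt n/N\le M^{-2}$. Hence $\sqrt n\,\theta_0\to0$, and Theorem 4(b) handles all connected graphs that are not complete.

For large $n$, the clique $K_r$ therefore satisfies the hypotheses of Lemma 12 with $B=1$. Its count is concentrated at order $Mn^{r/2}$, while in $\mathcal G(n,1/2)$ it has mean zero and standard deviation $O(n^{r/2})$. $\square$

## 5 Observations and Open Questions

### 5.1 Scope

Our lower bounds concern polynomials of bounded degree. They are evidence of computational hardness, and do not rule out all efficient algorithms. They need no assumption on the sizes of the parts, and they apply to sparse graphs as long as $W$ is bounded. Density and population are used only for the matching algorithms.

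Theorem 2(b) estimates some function of a pair of labels. It does not recover the whole partition, and under its hypotheses no algorithm could, since two parts may have identical rows.

### 5.2 Further Questions

Theorem 2(a) excludes entries of $P$ equal to 0 or 1, and so does not cover planted coloring. Theorem 8 has no such restriction, and the obstacle lies only in the variables $\xi_e$.

Transitivity is a more serious assumption. Without it, small subgraphs around a node may reveal something about its label, and we do not know the threshold for estimation. Finally, unbounded $W$ would include a very dense subgraph planted in a sparse graph. There the edges inside thick sets can no longer be discarded, and a different inequality is needed.
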